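\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\Fe}{\mathcal{F}_{\varepsilon}}

\begin{document}

\begin{center}
{\Large Sharp limits on relaxing the Markov triangle axiom\\ for mutual information}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Fullwood characterized the mutual information $\I$ of finite random variables by six axioms, one of which is an identity for \emph{Markov triangles} $(X,Y,Z)$. We determine what survives when this identity holds only up to an error $\e F(Y,Y)$, with $0<\e\le 1/2$. Here $F$ is non-negative, does not depend on the names of letters, satisfies the other five axioms, and is normalized by $F(X,X)=H(X)$. On alphabets of sizes $n,m\ge2$ the supremum of $|F-\I|$ is exactly $\e\log nm$, and a single such $F$ is unbounded on pairs whose first member is a bit and whose mutual information tends to zero. If $F$ obeys the data processing inequality, the supremum over pairs with one alphabet of size $n$ has order $\e\log(n/\e)$, and it is $\frac12\e\log(1/\e)+O(\e)$ for a bit. If instead the error in the identity always has the same sign, this supremum is exactly $\e\log n$. In particular, neither of the two inequalities contained in the identity can replace it.
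\end{abstract}

\tableofcontents

\section{Introduction}

Faddeev's theorem \cite{Faddeev} singles out Shannon entropy by the way it behaves under a choice made in two stages. Baez, Fritz and Leinster \cite{BFL} recast this as a statement about the composition of deterministic maps, and Fullwood and Parzygnat \cite{FP} extended it to a class of compositions of noisy channels. Building on that work, Fullwood \cite{Fullwood} proved that a non-negative map $F$ on pairs of finite random variables is a multiple of mutual information if it satisfies six axioms. Five of them are continuity, strong additivity, symmetry, invariance under pullbacks and vacuity. The remaining one, \emph{weak functoriality}, requires
\begin{equation}\label{WF}
F(X,Z)=F(X,Y)+F(Y,Z)-F(Y,Y)
\end{equation}
for every Markov triangle, that is, for every Markov chain $X-Y-Z$ whose two ends together determine its middle.

It is natural to ask how much precision such an axiom needs. For the functional equations satisfied by entropies of a single distribution, questions of this kind are surveyed by Gselmann and Maksa \cite{GM}. We know of no corresponding result for \eqref{WF}. That identity says that $F(X,Y)+F(Y,Z)$ exceeds $F(X,Z)$ by exactly $F(Y,Y)$. We ask only that the excess lie between $(1-\e)F(Y,Y)$ and $(1+\e)F(Y,Y)$, so that, as in the work of Rassias \cite{Rassias}, the permitted error scales with the data. Fullwood's proof, which passes through the triangle whose middle is the whole pair $(X,Z)$, then gives an error of at most $\e$ times the joint entropy. This looks wasteful. When $X$ is a single bit, the mutual information $\I(X,Z)$ is at most $\log 2$, while the joint entropy can be arbitrarily large.

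Theorem~\ref{MAIN} shows that this bound cannot be improved, and finds the correct bounds under two further hypotheses. Let $0<\e\le1/2$ and $n,m\ge2$. Let $F$ range over the non-negative maps which do not depend on the names of letters, satisfy the five other axioms and the relaxed form of \eqref{WF}, and are normalized by $F(X,X)=H(X)$. There are three regimes.

\begin{enumerate}
\item \underline{\textbf{No Further Hypothesis}}: On alphabets of sizes $n$ and $m$, the supremum of $|F-\I|$ is exactly
\[
\e\log nm .
\]
One map attains this asymptotically as $nm\to\infty$. That map takes arbitrarily large values on nearly independent pairs $(X,Z)$ in which $X$ is a bit.
\item \underline{\textbf{Data Processing}}: If $F$ obeys the data processing inequality and $X$ takes at most $n$ values, then the alphabet of $Z$ may be arbitrary, and the supremum of $|F-\I|$ is within a factor of $15$ of
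\[
\e\log(n/\e).
\]
For $n=2$ it is $\frac12\e\log(1/\e)+O(\e)$. The upper bound on $\I-F$ by $15\e\log(n/\e)$ holds even without data processing.
\item \underline{\textbf{One-Sided Error}}: If one of the two inequalities in \eqref{WF} holds exactly and $X$ takes at most $n$ values, the supremum of $|F-\I|$ is exactly
\[
\e\log n .
\]
\end{enumerate}

The examples for the first two regimes come from one observation. Along a Markov triangle, once $X$ and $Y$ are known, the information densities of $(X,Z)$ and $(Y,Z)$ differ by a constant. Consequently the conditional \emph{entropy of the information density} is almost additive along triangles, although it can be far larger than mutual information. Observing the density through noise makes this quantity continuous, and noise of size $\sqrt\e$ is enough to secure data processing. The examples for the third regime come from fixing both marginals in a variational formula of Lapidoth and Pfister \cite{LP}. They show that the inequality $\le$ in \eqref{WF} fails to characterize mutual information even in the presence of data processing and of additivity on independent pairs.

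The upper bounds in the last two regimes use triangles whose middles have small entropy. We build these from the intervals of arithmetic coding and from the method of types (see \cite{CT} for both). For a bit we also use channel degrading and upgrading, as in Tal and Vardy \cite{TV} and Kartowsky and Tal \cite{KT}.

\section{Admissible Maps}

Random variables take finitely many values unless we say otherwise, and logarithms are natural. We write $XW$ for the joint variable $(X,W)$, $C$ for a constant variable, $p$ for probability mass functions, and $D(\cdot\|\cdot)$ for relative entropy. An \define{$n\times m$ pair} is a pair $(X,Z)$ with alphabets of sizes at most $n$ and $m$. If $F$ is a function of distributions, a vertical bar denotes its average over conditional distributions, as in
\[
F(X,Z|W)=\sum_w p(w)F(X,Z|W=w).
\]
The \define{information density} of $(X,Z)$ is the random variable $\iota_{XZ}=\iota(X,Z)$, where
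\[
\iota(x,z)=\log\frac{p(x,z)}{p(x)p(z)}.
\]
Its mean is $\I(X,Z)$.

\begin{definition}
A map $F$ from pairs of random variables to $[0,\infty)$ is \define{admissible} if it has the following properties.
\begin{itemize}
\item \define{Invariance}: $F(X,Z)$ depends only on the joint distribution, and is unchanged by renaming letters or deleting letters of probability zero.
\item \define{Continuity}: for fixed alphabets, $F$ is continuous on the closed simplex of joint distributions.
\item \define{Strong additivity}: $F(WX,WZ)=F(W,W)+F(X,Z|W)$.
\item \define{Symmetry}: $F(X,Z)=F(Z,X)$.
\item \define{Vacuity}: $F(X,C)=0$.
\end{itemize}
It is \define{normalized} if $F(X,X)=H(X)$ for all $X$. It is \define{monotone} if $F(X,Z')\le F(X,Z)$ for every Markov chain $X-Z-Z'$.
\end{definition}

\begin{remark}\label{FAD}
The pair $(WX,WZ)$ is distributed as the convex sum, in the sense of \cite{Fullwood}, of the conditional pairs. Thus an admissible map satisfies all of Fullwood's axioms except possibly \eqref{WF}. Invariance under renaming is deduced in \cite{Fullwood} from the exact identity \eqref{WF}, which is why we assume it here.

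Faddeev's theorem, in the form given in \cite{BFL}, states that a non-negative function of finite distributions which is continuous, invariant under bijections and strongly additive is $cH$ for some $c\ge0$. Hence every admissible map satisfies $F(X,X)=cH(X)$.
\end{remark}

\begin{definition}
A \define{perturbation} is a real-valued map $G$ on pairs which is invariant, continuous, symmetric and vacuous, and which is \define{convex linear}, meaning that $G(WX,WZ)=G(X,Z|W)$.
\end{definition}

\begin{proposition}\label{PERT}
The following statements hold.
\begin{enumerate}[i.]
\item A perturbation vanishes on every pair in which one variable is a function of the other.
\item A non-negative map $F$ is admissible and normalized if and only if $F-\I$ is a perturbation.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}[i.]
\item If $X$ is a function of $Z$, then $(X,Z)$ is a renaming of $(XC,XZ)$, so $G(X,Z)=G(C,Z|X)=0$. The other case follows by symmetry.
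\item Mutual information is admissible and normalized. For one direction, subtract its strong additivity from that of $F$. For the other, add it to the convex linearity of $F-\I$, and note that $F(W,W)=H(W)$ by item i.\qedhere
\end{enumerate}
\end{proof}

\section{Markov Triangles}

\begin{definition}[\cite{Fullwood}]
A triple $(X,Y,Z)$ is a \define{Markov triangle} if, for some function $\eta$ with values in the alphabet of $Y$, the equation $p(z|x)=p(z|y)p(y|x)$ holds for all $x$ and $z$ with $y=\eta(z,x)$. Letters of probability zero are ignored.
\end{definition}

The next proposition is essentially contained in \cite[Section~5]{FP} and \cite{Fullwood}.

\begin{proposition}\label{TRI}
A triple $(X,Y,Z)$ is a Markov triangle if and only if $X-Y-Z$ is a Markov chain and $Y$ is almost surely a function of $XZ$. In that case $(Z,Y,X)$ is also a Markov triangle, $\I$ satisfies \eqref{WF}, and
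\begin{align}
\iota_{XZ}&=\iota_{XY}+\iota_{YZ}+\log p(Y),\label{DENS}\\
H(Y|X)+H(Y|Z)&=H(Y)-\I(X,Z).\label{BUDGET}
\end{align}
\end{proposition}

\begin{proof}
For fixed $x$, both $\sum_zp(z|x)$ and $\sum_{y,z}p(z|y)p(y|x)$ equal $1$. In a Markov triangle the terms of the second sum with $y\ne\eta(z,x)$ must therefore vanish. Hence $Y=\eta(Z,X)$ almost surely, and $p(y,z|x)=p(z|y)p(y|x)$ for all $y,z$. Conversely, in a Markov chain $p(z|x)=\sum_yp(z|y)p(y|x)$, and if $Y$ is a function of $XZ$ then at most one term is non-zero.

The criterion is symmetric in $X$ and $Z$. It gives $p(X,Z)=p(X,Y)p(Y,Z)/p(Y)$ almost surely, which is \eqref{DENS}. Taking means yields \eqref{WF} for $\I$, and \eqref{BUDGET} is a rearrangement of that identity.
\end{proof}

\begin{definition}
The \define{defect} of $F$ on a Markov triangle is
\[
\delta_F(X,Y,Z)=F(X,Z)-F(X,Y)-F(Y,Z)+F(Y,Y).
\]
We denote by $\Fe$ the set of normalized admissible maps such that
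\begin{equation}\label{EWF}
|\delta_F(X,Y,Z)|\le\e F(Y,Y)
\end{equation}
on every Markov triangle. A map is \define{one-sided} if $\delta_F\ge0$ on all Markov triangles, or $\delta_F\le0$ on all Markov triangles.
\end{definition}

Given $F\in\Fe$, we always write $\Delta=F-\I$. By the preceding propositions,
\[
\delta_F(X,Y,Z)=\Delta(X,Z)-\Delta(X,Y)-\Delta(Y,Z).
\]

\begin{proposition}\label{MOVES}
Let $F\in\Fe$.
\begin{enumerate}[i.]
\item If $W$ is a function of $XZ$, then $(X,XW,Z)$ is a Markov triangle with defect $\Delta(X,Z)-\Delta(XW,Z)$.
\item If $U-X-Z$ is a Markov chain, then $(XU,X,Z)$ is a Markov triangle with defect $\Delta(XU,Z)-\Delta(X,Z)$.
\item If $X$ and $Z$ are independent, then $\Delta(X,Z)=0$.
\item For every pair, $|\Delta(X,Z)|\le\e H(XZ)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The triples in items i and ii meet the criterion of Proposition~\ref{TRI}, and $\Delta(X,XW)=\Delta(XU,X)=0$ by Proposition~\ref{PERT}. Item iii is \eqref{EWF} for the triangle $(X,C,Z)$. Item iv follows from item i with $W=Z$.
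\end{proof}

\begin{remark}
At $\e=0$, item iv is Fullwood's argument. Normalization costs nothing. If $F$ is admissible and satisfies \eqref{EWF}, and the constant $c$ of Remark~\ref{FAD} is positive, then $F/c\in\Fe$. If $c=0$, then $F$ is a perturbation with zero defect, and the triangle $(X,XZ,Z)$ shows that $F=0$.
\end{remark}

\section{Gauges}

This section constructs large perturbations with small defect.

\begin{definition}
A \define{gauge} assigns to each finite real-valued random variable $U$ a number $\Psi(U)$, depending only on its distribution, subject to the following conditions.
\begin{enumerate}
\item[(G1)] $\Psi(0)=0$, and $\Psi(U+a)=\Psi(U)$ for all $a\in\mathbb{R}$.
\item[(G2)] $0\le\Psi(U)-\Psi(U|Y)\le H(Y)$ for every $Y$ jointly distributed with $U$.
\item[(G3)] For each $m$ there is a constant $L_m$ such that $|\Psi(U)-\Psi(U')|\le L_m\E|U-U'|$ whenever $U$ and $U'$ take at most $m$ values each.
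\end{enumerate}
With a gauge we associate the map
\[
G_\Psi(X,Z)=\Psi(\iota_{XZ}|X)+\Psi(\iota_{XZ}|Z).
\]
\end{definition}

Taking $Y=U$ in (G2) shows that $0\le\Psi(U)\le H(U)$.

\begin{proposition}\label{GAUGE}
For every gauge $\Psi$, the map $G_\Psi$ is a non-negative perturbation, and $|\delta_{G_\Psi}(X,Y,Z)|\le H(Y)$ on every Markov triangle. In particular, $\I+\e G_\Psi\in\Fe$.
\end{proposition}

\begin{proof}
Put $B(X,Z)=\Psi(\iota_{XZ}|X)$, so that $G_\Psi(X,Z)=B(X,Z)+B(Z,X)$ and
\begin{equation}\label{BB}
0\le B(X,Z)\le H(Z|X).
\end{equation}
Invariance and symmetry are clear, and vacuity holds because $\iota_{XC}=0$. Given $W=w$, the information density of $(WX,WZ)$ is that of the conditional pair plus the constant $-\log p(w)$. Convex linearity therefore follows from (G1).

For continuity, let $p_k\to p$ on fixed alphabets of sizes $n$ and $m$. A letter $x$ with $p(x)=0$ contributes at most $p_k(x)\log m\to0$ to $B$. Suppose $p(x)>0$, and couple $Z_k\sim p_k(\cdot|x)$ with $Z\sim p(\cdot|x)$ so that they differ with probability tending to zero. If $p(z|x)>0$, then $\iota_k(x,z)\to\iota(x,z)$. If $p(z|x)=0$, then the inequalities
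\[
p_k(z|x)\le e^{\iota_k(x,z)}\le1/p_k(x)
\]
give $p_k(z|x)|\iota_k(x,z)|\to0$, with the convention $0\log0=0$. Thus $\E|\iota_k(x,Z_k)-\iota(x,Z)|\to0$, and by (G3) the contribution of $x$ converges to its value at $p$.

Now let $(X,Y,Z)$ be a Markov triangle. Given $X=x$ and $Y=y$, the variable $Z$ has distribution $p(\cdot|y)$, and $\iota_{XZ}-\iota_{YZ}$ is constant by \eqref{DENS}. Hence $\Psi(\iota_{XZ}|XY)=B(Y,Z)$. Applying (G2) conditionally on each value of $X$ gives
\[
0\le B(X,Z)-B(Y,Z)\le H(Y|X).
\]
By \eqref{BB}, the number $B(X,Y)$ lies in the same interval, so
\[
|B(X,Z)-B(X,Y)-B(Y,Z)|\le H(Y|X).
\]
Adding the same estimate for $(Z,Y,X)$ and using \eqref{BUDGET}, we obtain $|\delta_{G_\Psi}|\le H(Y|X)+H(Y|Z)\le H(Y)$.
\end{proof}

Entropy satisfies (G1) and (G2) but not (G3), so we smooth it. Let $N$ be a real random variable with density $1/(\pi\cosh t)$, independent of everything else. Its differential entropy is $h(N)=\log2\pi$. For $\sigma>0$ and a bounded real random variable $U$, not necessarily finite, put
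\[
\Psi_\sigma(U)=h(U+\sigma N)-h(\sigma N)=\I(U,U+\sigma N).
\]

\begin{lemma}\label{TANGENT}
For every bounded $U'$ there is a twice differentiable function $g$ with $|g'|\le1/\sigma$ and $|g''|\le1/\sigma^2$ such that, for all bounded $U$,
\[
\Psi_\sigma(U)-\Psi_\sigma(U')\le\E g(U)-\E g(U').
\]
In particular, $|\Psi_\sigma(U)-\Psi_\sigma(U')|\le\E|U-U'|/\sigma$.
\end{lemma}

\begin{proof}
Let $e^{\ell}$ be the density of $\sigma N$. Then $|\ell'|\le1/\sigma$ and $-1/\sigma^2\le\ell''\le0$. The density of $U'+\sigma N$ is $f(t)=\E e^{\ell(t-U')}$. With $\E_t$ and $\operatorname{Var}_t$ denoting mean and variance given $U'+\sigma N=t$, we have
\begin{align*}
(\log f)'(t)&=\E_t\,\ell'(t-U'),\\
(\log f)''(t)&=\E_t\,\ell''(t-U')+\operatorname{Var}_t\ell'(t-U').
\end{align*}
These are bounded in absolute value by $1/\sigma$ and $1/\sigma^2$, so $g(u)=-\E\log f(u+\sigma N)$ obeys the stated bounds. Finally, $h(U'+\sigma N)=\E g(U')$, while $h(U+\sigma N)\le\E g(U)$ by the non-negativity of relative entropy.
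\end{proof}

\begin{definition}
A pair is \define{generic} if its joint distribution is strictly positive and the numbers $\iota(x,z)$ are distinct within each row and within each column.
\end{definition}

For $n,m\ge2$, generic distributions are dense in the $n\times m$ simplex. Indeed, each excluded coincidence is a polynomial equation, such as $p(x,z)p(z')=p(x,z')p(z)$, which does not hold on the whole simplex.

\begin{proposition}\label{SMOOTH}
Each $\Psi_\sigma$ is a gauge. Writing $G_\sigma=G_{\Psi_\sigma}$, for every generic pair we have
\[
\lim_{\sigma\to0}G_\sigma(X,Z)=H(Z|X)+H(X|Z).
\]
\end{proposition}

\begin{proof}
Condition (G1) is clear, (G2) holds because $\Psi_\sigma(U)-\Psi_\sigma(U|Y)=\I(Y,U+\sigma N)$, and (G3) follows from Lemma~\ref{TANGENT}. As $\sigma\to0$, a finite variable $U$ can be recovered from $U+\sigma N$ with error probability tending to zero, so $\Psi_\sigma(U)\to H(U)$ by Fano's inequality. For a generic pair, $H(\iota_{XZ}|X)=H(Z|X)$ and $H(\iota_{XZ}|Z)=H(X|Z)$.
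\end{proof}

To obtain one example for all alphabet sizes, we combine infinitely many noise levels into a single gauge.

\begin{proposition}\label{ENVELOPE}
For any positive numbers $\sigma_1,\sigma_2,\dots$ there is a gauge $\Psi_*$ with $\Psi_*\ge\Psi_{\sigma_k}-k$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Define
\[
\Theta(U)=\max\Big\{0,\ \sup_{k\ge1}\big(\Psi_{\sigma_k}(U)-k\big)\Big\},\qquad \Psi_*(U)=\sup_W\Theta(U|W),
\]
where the last supremum is over all joint distributions of $U$ with a finite variable $W$. Then $\Theta\le\Psi_*\le H$, and both maps satisfy (G1). If $U$ takes at most $m$ values, only the indices $k\le\log m$ affect $\Theta(U)$, so $\Theta$ satisfies (G3). From (G2) for each $\Psi_{\sigma_k}$ we also get $\Theta(U)\le\Theta(U|Y)+H(Y)$.

Let $Y$ be jointly distributed with $U$. Choose a nearly optimal $W$ for each conditional distribution of $U$ given $Y=y$. Using $YW$ in the supremum shows that $\Psi_*(U)\ge\Psi_*(U|Y)$. In the other direction, any $W$ in the supremum for $\Psi_*(U)$ may be realized jointly with $(U,Y)$, and then
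\[
\Theta(U|W)\le\Theta(U|WY)+H(Y|W)\le\Psi_*(U|Y)+H(Y).
\]
This proves (G2). Likewise, realizing $W$ jointly with $(U,U')$ gives $\Theta(U|W)\le\Theta(U'|W)+L_m\E|U-U'|$, which proves (G3).
\end{proof}

\section{Monotonicity}

We next show that $\e G_\sigma$ can be subtracted from mutual information without losing data processing, provided that $\sigma$ has order $\sqrt\e$. Throughout this section $0<\e\le1/4$ and $\sigma=2\sqrt\e$.

\begin{lemma}\label{JENSEN}
If $U$ and $U'$ are finite real random variables with $\E[e^{-U}|U']\le e^{-U'}$, then
\[
\E U'-2\e\Psi_\sigma(U')\le\E U-2\e\Psi_\sigma(U).
\]
\end{lemma}

\begin{proof}
Take $g$ from Lemma~\ref{TANGENT}, and put $L=1/(2\e)=2/\sigma^2$. Since $\sigma\le1$, we have $L\ge1/\sigma+1/\sigma^2$. The function $\gamma(r)=g(-\log r)+L\log r$ on $(0,\infty)$ therefore satisfies
\[
\gamma'(r)=\frac{L-g'}{r}\ge0,\qquad\gamma''(r)=\frac{g''+g'-L}{r^2}\le0,
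\]
where $g'$ and $g''$ are evaluated at $-\log r$. By the conditional Jensen inequality, $\E\gamma(e^{-U})\le\E\gamma(e^{-U'})$. Hence
\[
\Psi_\sigma(U)-\Psi_\sigma(U')\le\E g(U)-\E g(U')\le L(\E U-\E U').\qedhere
\]
\end{proof}

\begin{proposition}\label{MONO}
The map $F=\I-\e G_\sigma$ is monotone and belongs to $\Fe$. The supremum of $\I(X,Z)-F(X,Z)$ over pairs with $X$ a uniform bit is at least $\frac12\e\log(1/\e)-4\e$.
\end{proposition}

\begin{proof}
Let $X-Z-Z'$ be a Markov chain. When $p(x,z')>0$ we have $p(z|x,z')=p(z|z')p(x|z)/p(x|z')$, and so
\[
\E\big[e^{-\iota_{XZ}}\,\big|\,X=x,Z'=z'\big]=\sum_{z:\,p(x|z)>0}p(z|z')\frac{p(x)}{p(x|z')}\le\frac{p(x)}{p(x|z')}.
\]
Thus Lemma~\ref{JENSEN} applies to $U=\iota_{XZ}$ and $U'=\iota_{XZ'}$, conditionally on any value of $X$ and also conditionally on any value of $Z'$. Averaging gives
\begin{align*}
\I(X,Z')-2\e\Psi_\sigma(\iota_{XZ'}|X)&\le\I(X,Z)-2\e\Psi_\sigma(\iota_{XZ}|X),\\
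\I(X,Z')-2\e\Psi_\sigma(\iota_{XZ'}|Z')&\le\I(X,Z)-2\e\Psi_\sigma(\iota_{XZ}|Z').
\end{align*}
By (G2) and the Markov property,
\[
\Psi_\sigma(\iota_{XZ}|Z')\ge\Psi_\sigma(\iota_{XZ}|ZZ')=\Psi_\sigma(\iota_{XZ}|Z).
\]
The mean of the two inequalities now yields $F(X,Z')\le F(X,Z)$. Taking $Z'$ constant shows that $F\ge0$, so $F\in\Fe$ by Propositions~\ref{PERT} and~\ref{GAUGE}.

For the last statement, divide $[-\frac12,\frac12]$ into $m$ equal intervals, let $Z$ be uniform on their midpoints, and let $p(x|z)=(1+xz)/2$ for $x=\pm1$. Then $X$ is uniform and $\iota(x,z)=\log(1+xz)$. As $m\to\infty$, the distribution of $\iota_{XZ}$ given either value of $X$ converges weakly to that of a variable $U$ with density $e^{2u}\le9/4$ on $[\log\frac12,\log\frac32]$. All these distributions live on that interval, so they can be coupled to converge in mean. By Lemma~\ref{TANGENT}, $\Psi_\sigma(\iota_{XZ}|X)\to\Psi_\sigma(U)$. The density of $U+\sigma N$ is also at most $9/4$, so
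\[
\Psi_\sigma(U)\ge-\log\tfrac94-\log(2\pi\sigma)=\tfrac12\log(1/\e)-\log9\pi.
\]
Since $\I-F\ge\e\Psi_\sigma(\iota_{XZ}|X)$ and $\log9\pi<4$, the result follows.
\end{proof}

\section{Couplings}

We now construct examples whose defect has a fixed sign.

\begin{definition}
Let $\lambda>0$, and let $P$ be the joint distribution of $(X,Z)$. Define
\[
J_\lambda(X,Z)=\min_Q\big(\I(Q)+\lambda D(Q\|P)\big),
\]
where $Q$ ranges over the distributions $Q\ll P$ with the same two marginals as $P$, and $\I(Q)$ is mutual information under $Q$.
\end{definition}

\begin{remark}
Without the constraint on the marginals, this is the variational formula of \cite{LP} for a R\'enyi mutual information of order $\lambda/(1+\lambda)$. Minima of this type are also familiar from the theory of error exponents. What we need is that fixing both marginals gives strong additivity and allows minimizers to be glued along a Markov triangle.
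\end{remark}

\begin{proposition}\label{JL}
The following statements hold.
\begin{enumerate}[i.]
\item $J_\lambda$ is admissible, normalized and monotone, and $J_\lambda\le\I$.
\item $J_\lambda$ is \define{additive}: if $(X_1,Z_1)$ and $(X_2,Z_2)$ are independent pairs, then $J_\lambda(X_1X_2,Z_1Z_2)=J_\lambda(X_1,Z_1)+J_\lambda(X_2,Z_2)$.
\item On every Markov triangle, $-H(Y)\le\delta_{J_\lambda}(X,Y,Z)\le0$.
\item If $P$ is strictly positive, then $J_\lambda(X,Z)\to0$ as $\lambda\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}[i.]
\item Taking $Q=P$ gives $0\le J_\lambda\le\I$, and hence vacuity. For $(X,X)$ this is the only choice, so $J_\lambda$ is normalized. Invariance and symmetry are clear. A competitor $Q$ for $(WX,WZ)$ amounts to a competitor $Q^w$ for each conditional distribution $P^w$, and its cost is
\[
H(W)+\sum_wp(w)\big(\I(Q^w)+\lambda D(Q^w\|P^w)\big).
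\]
This proves strong additivity. Applying a channel to the second coordinate of both $Q$ and $P$ keeps their marginals equal and increases neither term of the cost, which proves monotonicity.

For continuity, let $P_k\to P$. Limit points of minimizers for $P_k$ have the marginals of $P$, and relative entropy is jointly lower semicontinuous, so $\liminf J_\lambda(P_k)\ge J_\lambda(P)$. Conversely, let $Q$ be a minimizer for $P$, and put $Q_t=(1-t)Q+tP$ with $0<t<1$. Then $Q_t$ has the same support as $P$. For large $k$, the array $Q_t+P_k-P$ is a competitor for $P_k$ which agrees with $P_k$ off that support. Its cost therefore tends to the cost of $Q_t$. Letting $t\to0$ gives $\limsup J_\lambda(P_k)\le J_\lambda(P)$.

\item The product of two minimizers gives the inequality $\le$. For the reverse, write the cost as
\[
H(X)+H(Z)-(1+\lambda)H(Q)-\lambda\E_Q\log P.
\]
By subadditivity of entropy, the cost of a competitor for the product is at least the sum of the costs of its marginals on $X_1Z_1$ and $X_2Z_2$.

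\item Let $Q_1$ and $Q_2$ be minimizers for $(X,Y)$ and $(Y,Z)$. Both give $Y$ its original distribution, so
\[
Q(x,y,z)=Q_1(x,y)Q_2(y,z)/p(y)
\]
defines a Markov chain with $Q\ll P_{XYZ}$. Under $Q$, the variable $Y$ is therefore the same function of $XZ$ as before, and the triple is still a Markov triangle. It follows that
\begin{align*}
\I(Q_{XZ})&=\I(Q_1)+\I(Q_2)-H(Y),\\
D(Q_{XZ}\|P_{XZ})&=D(Q\|P_{XYZ})=D(Q_1\|P_{XY})+D(Q_2\|P_{YZ}).
\end{align*}
Since $Q_{XZ}$ is a competitor for $(X,Z)$, we get $\delta_{J_\lambda}\le0$. On the other hand, with $R=\I-J_\lambda\ge0$,
\[
-\delta_{J_\lambda}=R(X,Z)-R(X,Y)-R(Y,Z)\le\I(X,Z)\le H(Y).
\]

\item The product of the marginals is a competitor, and its cost is $\lambda D(P_X\times P_Z\|P)$, where the relative entropy is finite.\qedhere
\end{enumerate}
\end{proof}

\section{Stability Theorem}

We can now match the examples with upper bounds.

\begin{theorem}[Stability of the Markov Triangle Axiom]\label{MAIN}
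Let $0<\e\le1/2$ and $n,m\ge2$.
\begin{enumerate}
\item The supremum of $|F-\I|$ over $F\in\Fe$ and $n\times m$ pairs is $\e\log nm$. Moreover, there is one map $F_*\in\Fe$ such that, for all $n,m\ge2$, some $n\times m$ pair satisfies $\I(X,Z)\le1/(nm)$ and
\[
F_*(X,Z)-\I(X,Z)\ge\e\big(\log nm-2\log\log nm-3\big).
\]
\item Let $S(n,\e)$ be the supremum of $|F-\I|$ over monotone $F\in\Fe$ and pairs in which $X$ takes at most $n$ values. Then
\[
\tfrac1{15}\,\e\log(n/\e)\le S(n,\e)\le15\,\e\log(n/\e),
\]
and $|S(2,\e)-\frac12\e\log(1/\e)|\le5\e$. On these pairs, $\I-F\le15\,\e\log(n/\e)$ holds for every $F\in\Fe$, monotone or not.
\item Every one-sided $F\in\Fe$ satisfies
\[
|F(X,Z)-\I(X,Z)|\le\e\min\{H(X),H(Z)\}.
\]
For either sign of the defect, the supremum of $|F-\I|$ over such maps and pairs in which $X$ takes at most $n$ values is $\e\log n$. For the sign $\delta_F\le0$, this remains true if $F$ is required to be monotone and additive.
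\end{enumerate}
\end{theorem}

The upper bounds rest on four lemmas. The first replaces $X$ by a point of its arithmetic coding interval, at a cost that does not involve the alphabet of $Z$.

\begin{lemma}\label{CODE}
Let $F\in\Fe$, and let $X$ take at most $n$ values. For each $z$, let $V(x,z)$ be pairwise disjoint non-empty intervals in $\{1,\dots,M'\}$, indexed by the letters $x$ with $p(x|z)>0$. Given $(X,Z)$, let $U$ be uniform on $V(X,Z)$. Then
\[
|\Delta(X,Z)-\Delta(U,Z)|\le\e(3\log n+7\log M').
\]
\end{lemma}

\begin{proof}
Let $W=V(X,Z)$ and $Y=XW$. There are at most $(M')^2$ intervals, so $H(Y)\le\log n+2\log M'$ and $H(YU)\le\log n+3\log M'$. Now $W$ is a function of $XZ$, the chain $U-Y-Z$ is Markov, and $Y$ is a function of $UZ$ because the intervals are disjoint. Items i, ii and i of Proposition~\ref{MOVES} give, in turn,
\begin{align*}
|\Delta(X,Z)-\Delta(Y,Z)|&\le\e H(Y),\\
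|\Delta(Y,Z)-\Delta(YU,Z)|&\le\e H(Y),\\
|\Delta(YU,Z)-\Delta(U,Z)|&\le\e H(YU).
\end{align*}
Adding these proves the lemma.
\end{proof}

\begin{lemma}\label{NARY}
Let $0<\e\le1/2$, let $F\in\Fe$, and let $X$ take at most $n$ values, where $n\ge2$. Then $\Delta(X,Z)\ge-15\e\log(n/\e)$. If $F$ is monotone, then also $\Delta(X,Z)\le15\e\log(n/\e)$.
\end{lemma}

\begin{proof}
Put $M=\lceil n/\e\rceil$. As $\e\le1/2$ and $n/\e\ge4$, we have $M+n\le2n/\e\le(n/\e)^{3/2}$. For $M'\le M+n$, the bound in Lemma~\ref{CODE} is therefore at most $14\e\log(n/\e)$. Note also that $\e\le\e\log(n/\e)$.

Choose intervals of lengths $\lceil Mp(x|z)\rceil$ inside $\{1,\dots,M+n\}$. Then $p(u|z)\le1/M$ for all $u,z$, so
\[
\I(U,Z)\le\log(M+n)-\log M\le n/M\le\e.
\]
Since $F\ge0$, it follows that $\Delta(U,Z)\ge-\e$, and Lemma~\ref{CODE} gives the first claim.

Now suppose $F$ is monotone. Let $X_1=X,X_2,\dots,X_M$ be conditionally independent given $Z$, each with distribution $p(\cdot|Z)$, and let $K=(K_x)$ count the occurrences of each letter. By exchangeability, the distribution of $X$ given $ZK$ is $K/M$. Bounding relative entropy by the $\chi^2$-divergence,
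\[
\I(X,K|Z)\le\E\sum_{x:\,p(x|Z)>0}\frac{(K_x/M-p(x|Z))^2}{p(x|Z)}\le\frac{n-1}{M}\le\e.
\]
Apply Lemma~\ref{CODE} to $(X,ZK)$, with intervals of lengths $K_x$ partitioning $\{1,\dots,M\}$. The resulting $U$ is uniform and independent of $ZK$, so $\Delta(U,ZK)=0$. Hence
\[
F(X,Z)\le F(X,ZK)\le\I(X,ZK)+14\e\log(n/\e)\le\I(X,Z)+15\e\log(n/\e).\qedhere
\]
\end{proof}

For a bit, the correct leading constant comes from placing $Z$ between two variables with about $k$ values whose informations about $X$ differ by $O(k^{-2})$. This rate is known \cite{KT}, and we include a short proof with an explicit constant.

\begin{lemma}\label{BIT}
Let $0<\e\le1/2$, let $F\in\Fe$ be monotone, and let $X$ take values in $\{0,1\}$. Then $|\Delta(X,Z)|\le\frac12\e\log(1/\e)+5\e$.
\end{lemma}

\begin{proof}
Put $k=\lceil\e^{-1/2}\rceil$ and $t_j=\sin^2(\pi j/2k)$ for $0\le j\le k$. Let $T\in\{0,\dots,k-1\}$ be a function of $Z$ such that $p(1|Z)\in[t_T,t_{T+1}]$. Given $Z$, draw $R\in\{t_T,t_{T+1}\}$ with mean $p(1|Z)$, and then draw $X$ with success probability $R$. This reproduces the distribution of $(X,Z)$, and $X-R-Z-T$ is a Markov chain. Thus
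\begin{equation}\label{SANDWICH}
F(X,T)\le F(X,Z)\le F(X,R),
\end{equation}
and the same inequalities hold for $\I$.

Fix a value $j$ of $T$, and put $a=t_j$, $b=t_{j+1}$ and $s=\E[R|T=j]$. If $s\in\{0,1\}$, then $\I(X,R|T=j)=0$. Otherwise the $\chi^2$ bound and the Cauchy--Schwarz inequality give
\begin{align*}
\I(X,R|T=j)&\le\frac{(s-a)(b-s)}{s(1-s)}=1-\frac{ab}{s}-\frac{(1-a)(1-b)}{1-s}\\
&\le1-\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big)^2=\sin^2\frac{\pi}{2k}.
\end{align*}
Hence $\I(X,R)-\I(X,T)\le\pi^2\e/4$. Applying item iv of Proposition~\ref{MOVES} at both ends of \eqref{SANDWICH}, we find
\[
|\Delta(X,Z)|\le\e\log(2k+2)+\pi^2\e/4.
\]
To conclude, note that $2k+2\le5\e^{-1/2}$ and $\log5+\pi^2/4<5$.
\end{proof}

The last lemma uses the sign of the defect to pass to many independent copies of a pair.

\begin{lemma}\label{ONE}
If $F\in\Fe$ is one-sided, then $|\Delta(X,Z)|\le\e H(X)$.
\end{lemma}

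\begin{proof}
Let $A=\pm\Delta$, with the sign chosen so that on every Markov triangle
\begin{equation}\label{SUPER}
0\le A(X,Z)-A(X,Y)-A(Y,Z)\le\e H(Y).
\end{equation}
If $W$ is a function of $XZ$, item i of Proposition~\ref{MOVES} gives
\begin{equation}\label{SPLIT}
A(XW,Z)\le A(X,Z)\le A(XW,Z)+\e H(XW).
\end{equation}
Taking $W=Z$ shows that $A\ge0$. Using the left inequality once in each argument, followed by convex linearity, gives
\begin{equation}\label{COND}
A(X,Z)\ge A(XW,ZW)=A(X,Z|W).
\end{equation}

Call a pair $(Y,Z)$ \emph{flat} if $p(y,z)=a(y)\mathbf 1_\Gamma(y,z)$ for a positive function $a$ and a set $\Gamma$. We claim that $A$ vanishes on flat pairs. Let $Y'$ have distribution proportional to $a$, let $Z'$ be uniform on the alphabet of $Z$ and independent of $Y'$, and put $W=\mathbf 1_\Gamma(Y',Z')$. Given the event $W=1$, which has positive probability, $(Y',Z')$ is distributed as $(Y,Z)$. Since $A(Y',Z')=0$ and $A\ge0$, the claim follows from \eqref{COND}.

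Next, if $(X_1,Z_1)$ and $(X_2,Z_2)$ are independent pairs, then $(X_1X_2,Z_1X_2,Z_1Z_2)$ is a Markov triangle. By \eqref{SUPER} and convex linearity,
\[
A(X_1X_2,Z_1Z_2)\ge A(X_1,Z_1)+A(X_2,Z_2).
\]
Thus $A(X^k,Z^k)\ge kA(X,Z)$, where $(X^k,Z^k)$ consists of $k$ independent copies of an $n\times m$ pair $(X,Z)$.

Finally, let $W=p(X^k,Z^k)$ be the probability of the observed outcome. It depends only on the joint type, so it takes at most $(k+1)^{nm}$ values. The pair $(X^kW,Z^k)$ is flat, with $a(x^k,w)=w$. Therefore \eqref{SPLIT} yields
\[
kA(X,Z)\le A(X^k,Z^k)\le\e H(X^kW)\le\e\big(kH(X)+nm\log(k+1)\big).
\]
Divide by $k$ and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{MAIN}]
\underline{Item 1}: The upper bound is item iv of Proposition~\ref{MOVES}. Along generic $n\times m$ distributions tending to the uniform one, $H(Z|X)+H(X|Z)\to\log nm$ and $\I(X,Z)\to0$. By Propositions~\ref{GAUGE} and~\ref{SMOOTH}, the maps $\I+\e G_\sigma$ show that the supremum equals $\e\log nm$.

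For each $n,m\ge2$, fix a generic $n\times m$ pair with $\I(X,Z)\le1/(nm)$ and $H(Z|X)+H(X|Z)>\log nm-1$. The integer $k=\lceil\log\log nm\rceil$ is positive, and each value of $k$ arises from finitely many $(n,m)$. We may therefore choose $\sigma_k$ so that $G_{\sigma_k}>\log nm-1$ on all the corresponding pairs. Take $\Psi_*$ from Proposition~\ref{ENVELOPE} and put $F_*=\I+\e G_{\Psi_*}$. Then $F_*\in\Fe$, and on the chosen pair
\[
G_{\Psi_*}\ge G_{\sigma_k}-2k\ge\log nm-2\log\log nm-3.
\]

\underline{Item 3}: The upper bound follows from Lemma~\ref{ONE} and symmetry. By Propositions~\ref{PERT} and~\ref{JL}, the maps
\[
F^{\pm}=\I\pm\e(\I-J_\lambda)
\]
belong to $\Fe$, with $\delta_{F^+}\ge0$ and $\delta_{F^-}\le0$. The map $F^-=(1-\e)\I+\e J_\lambda$ is monotone and additive. On a strictly positive distribution, $|F^\pm-\I|\to\e\I$ as $\lambda\to0$. Strictly positive $n\times n$ distributions have mutual information arbitrarily close to $\log n$, so the supremum is $\e\log n$.

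\underline{Item 2}: The upper bounds are Lemmas~\ref{NARY} and~\ref{BIT}. Put $s=S(n,\e)/\e$. The maps $F^-$ give $s\ge\log n$. We also have $s\ge\frac12\log(1/\e)-4$. For $\e\le1/4$ this is Proposition~\ref{MONO}, and for larger $\e$ the right side is negative. This completes the estimate for $S(2,\e)$. Since $8\le12\log2\le12s$, we conclude that
\[
\log(n/\e)\le s+(2s+8)\le15s.\qedhere
\]
\end{proof}

\begin{remark}
For fixed $n\ge3$, item 2 determines $S(n,\e)$ only up to a constant factor. We do not know whether $S(n,\e)\sim\frac12\e\log(1/\e)$ as $\e\to0$ for these $n$.
\end{remark}

\end{document}
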